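# Tight Approximability of Single-Path Inverse Shortest Paths in Undirected and Acyclic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the *single-path inverse shortest path* problem. We are given an $n$-node graph and one path for each of several commodities. We seek positive *integral* edge costs of minimum $\ell_\infty$ norm under which every given path is the unique shortest path between its ends. Scaling and rounding a linear program gives an $O(L)$-approximation, where $L<n$ is the largest number of edges on a given path, whereas the known hardness factor is a small constant.

We close this gap in two senses. First, for an absolute constant $a>0$ and every fixed $L>1/a$, approximation within $aL$ is *NP*-hard. The $O(L)$ guarantee is therefore tight up to a constant factor, in both directed and undirected graphs. Second, on *undirected graphs and directed acyclic graphs*, we give an $O(\sqrt n)$-approximation algorithm and prove that approximation within $n^{1/2-\epsilon}$ is *NP*-hard for every fixed $\epsilon>0$. This hardness also holds for general digraphs, to which our algorithm does not apply. The results extend to $\ell_p$ norms and to minimizing the cost of the most expensive given path.

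**Keywords and phrases** Inverse optimization, Shortest paths, Approximation algorithms, Hardness of approximation

## 1 Introduction

Suppose that a network operator has selected one route for each demand. Routers that run OSPF or IS-IS are not given these routes. They are given an integer cost for each link, and they compute shortest paths. The operator must therefore find costs under which each selected route is strictly shorter than all its rivals, and these costs must fit into a short field of the protocol. Linear programming decides whether suitable costs exist. How well can one approximate the *smallest* ones?

This is the integral inverse shortest path (ISP) problem of Ben-Ameur and Gourdin [2] and Bley [5], which we call *single-path* ISP. Their algorithms have ratio $O(L)$, where $L$ is the largest number of edges on a prescribed path, and hence ratio $O(n)$ on $n$-node graphs. Bley proved that ratios below $9/8$ are *NP*-hard on digraphs.

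Ahmadian, Bhaskar, Sanità and Swamy [1] studied multicommodity ISP, where a commodity may prescribe several paths. They obtained an additive 1-approximation when the commodities are node-disjoint, and hardness of $3/2-\epsilon$. They also found that integrality costs little in many other inverse problems. For commodities that overlap, these results leave room for anything between a constant and a linear ratio.

**Our contributions and results.** We determine the approximability of single-path ISP in terms of $L$, and, for undirected graphs and directed acyclic graphs (DAGs), in terms of $n$.

**Table 1** Guarantees for single-path ISP. Here $\epsilon>0$ is any constant.

| Instances | Previous ratio [2, 5] | Our results |
|---|---|---|
| Paths of at most $L$ edges, directed or undirected | $O(L)$ | $\Omega(L)$ is *NP*-hard |
| Undirected graphs; DAGs | $O(n)$ | $O(\sqrt n)$-approximation; $n^{1/2-\epsilon}$ is *NP*-hard |
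| General digraphs | $O(n)$ | $n^{1/2-\epsilon}$ is *NP*-hard |

- In Section 3 we give an $O(\sqrt n)$-approximation for undirected graphs and DAGs (Theorem 3).
- In Section 4 we prove our main result: the exponent $1/2$ is optimal on both classes unless $P=NP$ (Theorem 5). The same construction gives hardness $\Omega(L)$ (Theorem 6). The reductions are deterministic and do not use the PCP theorem.
- In Section 5 we extend these results to $\ell_p$ norms and to the longest-path objective of [5].

We do not determine the best exponent of $n$ for digraphs with cycles.

The difficulty in proving hardness is that single-path ISP has only *strict, homogeneous* constraints. If the costs may exceed the optimum by a factor $\gamma$, then each constraint may have slack of order $\gamma$. Small gadgets then appear to enforce neither equations nor integrality.

Our main tool is a *mesh* of $h^2$ cells that overcomes this. Each cell has a few pairs of paths that ought to be tied. A flow-exchange argument bounds the *total* violation of one such tie, over all cells, by the slack of only $O(h)$ long paths. When $\gamma\ll h$, most cells therefore satisfy their ties exactly, and such a cell certifies that a given quantity is divisible by a large power of two. An error-correcting code turns "most cells" into "all variables". Finally, we encode an *NP*-hard problem with gap $\gamma$ in about $\gamma^2$ integer variables. Matching these two squares gives the exponent $1/2$.

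**Related work.** Inverse shortest paths with real costs go back to Burton and Toint [8]. Bodwin [6] characterizes the path systems that can be realized as unique shortest paths. Bernstein, Bodwin and Wein [4], Wang and Wein [18], and Lin [15] show that the necessary costs can be exponentially large. These results concern the size of the optimum, not its approximability. Our comparison gadget and doubling chain are close to gadgets in [4, 6, 15]. Making straight lines uniquely shortest through convexity is familiar from distance preservers [9].

Our rounding combines the rounding of node potentials in [1] with a greedy cover by $\sqrt n$ paths. Such covers were used for shortcut sets by Kogan and Parter [14], and for the discrepancy of shortest paths by Bodwin et al. [7]. The additional issue here is to control exponentially many rival paths.

The tables in Section 4.1 come from OpenAI's hardness proof for the closest vector problem [16]. We use them in the homogeneous form of Hair and Sahai [11], who also decode an assignment from an irreducible factor. Newton's identities are used in a similar way by Bennett and Peikert [3]. Optimal hardness exponents for lattice problems were subsequently obtained in [12, 17]. We need a sparse version of the tables with nearly quadratic size, and we prove it in full.

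## 2 Problem definitions, notation, and preliminaries

We write $[h]=\{1,\dots,h\}$ and $c(P)=\sum_{e\in P}c_e$. Graphs and paths are simple.

**Single-path ISP.** An instance is a directed or undirected graph $G=(V,E)$, with $n=|V|$, and a family $\mathcal P$ of *prescribed* paths. A vector $c$ *realizes* $\mathcal P$ if $c(P)<c(Q)$ for every $P\in\mathcal P$ and every other path $Q$ with the same ends. We call such a $Q$ a *rival* of $P$. The optimum $O^*$ is the least $\|c\|_\infty$ over positive integral vectors that realize $\mathcal P$, and is $\infty$ if there are none.

The natural relaxation is

$$\min\ \|c\|_\infty\quad\text{s.t.}\quad c\ge 1,\qquad c(Q)\ge c(P)+1\quad\forall P\in\mathcal P,\ \forall\text{ rivals }Q\text{ of }P.\tag{ISP-P}$$

Every rival of $P$ omits an edge of $P$. We can therefore separate by shortest-path computations in the graphs $G-e$, and solve (ISP-P) in polynomial time. It is feasible exactly when the instance is. If $c^*$ is an optimal solution, then $\lceil Lc^*\rceil$ realizes $\mathcal P$; this is the known $O(L)$-approximation.

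▶ **Claim 1.** *In a feasible instance on an undirected graph or a DAG, the intersection of two prescribed paths is empty or a subpath of both.*

**Proof.** Let $u,v$ be the first and last nodes of $P$ that lie on $P'$. In a DAG, $P'$ visits them in the same order as $P$. Subpaths of unique shortest paths are unique shortest paths, so $P$ and $P'$ coincide between $u$ and $v$. ◀

**Fast evaluation.** We use the following standard result.

▶ **Theorem 2** ([10, Corollary 10.8], with fast polynomial multiplication). *Over a commutative ring, a polynomial of degree less than $q$ can be evaluated at $q$ given points with $q(\log q)^{O(1)}$ ring operations.*

For an odd prime $q$, regard the coefficients as indeterminates over $\mathbb F_q$, and keep only the linear part of each intermediate result. This yields, in polynomial time, a *linear program for evaluation*: a sequence of $q(\log q)^{O(1)}$ steps $y:=ay'+by''$, with constants $a,b\in\mathbb F_q$, that maps the coefficients to the values.

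## 3 An $O(\sqrt n)$-approximation for undirected graphs and DAGs

▶ **Theorem 3.** *Single-path ISP has an $(18\sqrt n+5)$-approximation algorithm on undirected graphs and on DAGs.*

The theorem follows from a rounding that never shortens any path by much, and never lengthens a prescribed path by much.

▶ **Lemma 4.** *Given a feasible instance on an undirected graph or a DAG, and $x\in\mathbb Q^E$, we can efficiently find $z\in\mathbb Z^E$ such that:*

1. $x_e-1<z_e<x_e+2$ *for every edge $e$;*
2. $z(Q)>x(Q)-1$ *for every path $Q$;*
3. $z(P)<x(P)+18\sqrt n+1$ *for every $P\in\mathcal P$.*

**Proof.** We ignore directions. As long as some prescribed path has more than $\sqrt n$ nodes outside the paths chosen so far, choose it. Let $H_1,\dots,H_k$ be the chosen paths, so $k<\sqrt n$, and let $U$ be their union.

A *junction* is a node that has degree at least 3 in $U$ or is an end of some $H_i$. An edge is *inner* if it lies in $U$ and neither of its endpoints is a junction. Every component of $U$ contains a junction, so the inner edges form node-disjoint paths. On each such path $e_1,e_2,\dots$, set

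$$z_{e_j}=\lfloor x_{e_1}+\dots+x_{e_j}\rfloor-\lfloor x_{e_1}+\dots+x_{e_{j-1}}\rfloor .$$

The error $z-x$ on any interval of this path lies in $(-1,1)$. On all other edges set $z_e=\lceil x_e\rceil+1$, so the error lies in $[1,2)$. This gives (1).

A path $Q$ with $b$ non-inner edges consists of those edges and at most $b+1$ intervals of inner edges. Hence $-1<z(Q)-x(Q)<3b+1$, which gives (2).

For (3), we show that $b\le6\sqrt n$ when $P\in\mathcal P$. Mark the nodes of $P$ outside $U$, and the ends of the subpaths $P\cap H_i$ (Claim 1). At most $3\sqrt n$ nodes are marked. An unmarked node $v$ of $P$ lies in $U$, and every $H_i$ through $v$ uses both edges of $P$ at $v$. So these edges lie in $U$, and $v$ is not a junction. Thus every non-inner edge of $P$ has a marked endpoint, and $b\le 6\sqrt n$. ◀

**Proof of Theorem 3.** Let $c^*$ solve (ISP-P), and apply Lemma 4 to $x=\lambda c^*$ with $\lambda=\lceil18\sqrt n\rceil+2$. For every rival $Q$ of $P\in\mathcal P$, we have $z(Q)-z(P)>\lambda-1-(18\sqrt n+1)\ge0$. Also $1\le z\le(\lambda+2)c^*$. ◀

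## 4 Matching hardness of approximation

▶ **Theorem 5.** *For every fixed $\epsilon>0$, it is NP-hard to approximate single-path ISP within $n^{1/2-\epsilon}$, both on DAGs and on undirected graphs.*

▶ **Theorem 6.** *There is an absolute constant $a>0$ such that, for every fixed integer $L>1/a$, it is NP-hard to approximate single-path ISP within $aL$ when all prescribed paths have at most $L$ edges. This holds both on DAGs and on undirected graphs.*

Section 4.1 gives a hard system of homogeneous equations. Sections 4.2 and 4.3 give the two graph gadgets, and Section 4.4 assembles them. We prove the theorems in Section 4.5.

### 4.1 Additive systems

An *additive system of size $N$* has at most $N$ variables, a distinguished variable $\tau$, and at most $N$ equations of the form $x_i+x_j=x_k$. Indices may repeat, so we can also express $x_i=0$ and $x_i=x_j$.

In *exact cover*, we are given sets $S_1,\dots,S_\ell$ over a universe of at most $\ell$ elements, and we ask whether some of them partition the universe. This problem is *NP*-complete [13].

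▶ **Lemma 7.** *Given an exact cover instance with $\ell\ge2$ and an integer $g\ge1$, we can construct in time $\mathrm{poly}(\ell,g)$ an additive system of size $N\le\ell^4g^2(\log \ell g+2)^{O(1)}$ with the following properties.*

1. *If there is an exact cover, the system has a solution with entries in $\{0,\dots,N\}$ and $\tau=1$.*
2. *If the system has a nonnegative integral solution with $1\le\tau\le g$, there is an exact cover.*

**Proof.** Choose a prime $q$ with $\ell g<q\le2\ell g$, and view $1,\dots,\ell$ as elements of $\mathbb F_q$. A *table* is an array $(x_{p,w})_{p,w\in\mathbb F_q}$ of integer variables. We use a table $x^*$, and tables $x^{i,0},x^{i,1}$ for each $i\in[\ell]$. We impose four conditions.

- **(T1)** In each table $x$, all the sums $\sum_wx_{p,w}$ equal one variable, the *mass* of $x$. The mass of $x^*$ is $\tau$.
- **(T2)** For each table $x$ and each $j\in[g]$, the function $p\mapsto\sum_wx_{p,w}w^j\in\mathbb F_q$ agrees with a polynomial of degree at most $\ell j$.
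- **(T3)** For each $i$, we have $x^{i,0}+x^{i,1}=x^*$, and $x^{i,b}_{i,w}=0$ whenever $w\ne b$.
- **(T4)** For each element $e$ of the universe, $\sum_{i:e\in S_i}x^{i,1}=x^*$.

*Size.* Conditions (T1), (T3) and (T4) take $O(\ell^2q^2)$ equations. For (T2), introduce variables for the coefficients of the polynomials, and compute their values using Theorem 2. For a primitive root $\zeta$, the sum in (T2) is the value at $\zeta^j$ of the polynomial $\sum_{k=0}^{q-2}x_{p,\zeta^k}Y^k$. So one evaluation for each $p$ computes all of these sums, and we equate them with the former values. There are $O(q)$ evaluations per table.

Write each step $y:=ay'+by''$, where $0\le a,b<q$, as the integer equation $y+qz=ay'+by''$ with a new variable $z$. By repeated doubling, this takes $O(\log q)$ additive equations. The total size is $\ell^2q^2(\log q)^{O(1)}$.

*Proof of (1).* Let $z\in\{0,1\}^\ell$ indicate an exact cover. Let $f\in\mathbb F_q[X]$ have degree less than $\ell$ and satisfy $f(i)=z_i$. Put $x^*_{p,w}=1$ if $w=f(p)$, and $x^*_{p,w}=0$ otherwise. Put $x^{i,z_i}=x^*$ and $x^{i,1-z_i}=0$. Then (T1)–(T4) hold, since each function in (T2) is $f^j$ or $0$. Represent all field elements in $\{0,\dots,q-1\}$. Every auxiliary variable is then nonnegative and $O(q^2)$, which is at most $N$ after increasing $N$ by a constant factor.

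*Proof of (2).* Every table $x$ has mass $\mu\le\tau\le g<q$. Regard its row $p$ as a multiset of $\mu$ field elements. By (T2) and Newton's identities, which divide only by $1,\dots,\mu$, the $j$-th elementary symmetric function of this multiset is a polynomial in $p$ of degree at most $\ell j$. So there is $F_x\in\mathbb F_q[X,Y]$, monic of degree $\mu$ in $Y$ and of degree at most $\ell\mu$ in $X$, with

$$F_x(p,Y)=\prod_w(Y-w)^{x_{p,w}}\qquad\text{for all }p\in\mathbb F_q .$$

Write $F_*$ and $F_{i,b}$ for these polynomials. Then

$$F_*=F_{i,0}F_{i,1}\quad\text{for all }i,\qquad F_*=\prod_{i:e\in S_i}F_{i,1}\quad\text{for all }e. \tag{1}$$

Indeed, by (T3) and (T4) the two sides agree at every $X=p$, and both have $X$-degree at most $\ell\tau<q$.

Since $\tau\ge1$, the polynomial $F_*$ has an irreducible factor $\Psi$ that is monic of positive degree in $Y$. By (T3), $F_{i,b}(i,Y)$ is a power of $Y-b$. So $\Psi$ cannot divide both $F_{i,0}$ and $F_{i,1}$. By the first identity in (1), the multiplicity of $\Psi$ in $F_{i,1}$ is either zero or its full multiplicity in $F_*$. By the second identity, the sets $S_i$ with $\Psi\mid F_{i,1}$ cover each element exactly once. ◀

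### 4.2 Comparing closed walks

Until the end of Section 4.4 we work in DAGs, and we allow integral costs of either sign.

A *zigzag of order $k$* is a closed walk made of directed paths $P_i$ from $p_i$ to $q_i$, and $Q_i$ from $p_{i+1}$ to $q_i$, with indices modulo $k$. These paths are its *segments*, and they may be single nodes. Its *value* is

$$\mathrm{val}(W)=\sum_i\bigl(c(P_i)-c(Q_i)\bigr).$$

Reversing a zigzag negates its value. Inserting single-node segments raises its order without changing its value.

Let $W$ and $W'$ be zigzags of order 8 in different connected components of a DAG, and use primes for the parts of $W'$. The *comparator* for $W<W'$ adds new nodes $s_i,t_i$ and arcs $s_ip_i,\ s_ip_i',\ q_it_i,\ q_i't_i$, for $i\in[8]$. It prescribes the paths $s_iP_it_i$ and $s_{i+1}Q_i't_i$. Its nodes are sources or sinks, so several comparators attached to the same DAG create no new directed routes for one another.

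▶ **Lemma 8.**

1. *If $c$ realizes the paths of the comparator, then $\mathrm{val}(W)<\mathrm{val}(W')$.*
2. *Suppose that $\mathrm{val}(W')-\mathrm{val}(W)\ge16$, and that every segment is the unique shortest directed path between its ends and has cost at most $K$ in absolute value, where $K\ge16$. Then the new arcs can be given integral costs of absolute value at most $33K$ that realize the paths of the comparator.*

**Proof.** For (1), add the inequalities $c(s_iP_it_i)<c(s_iP_i't_i)$ and $c(s_{i+1}Q_i't_i)<c(s_{i+1}Q_it_i)$ over all $i$. Each new arc appears once on each side, and cancels.

For (2), give the arcs $s_ip_i'$ and $q_i't_i$ cost 0, and write $a_i=c(s_ip_i)$ and $b_i=c(q_it_i)$. A rival passes through one of the two components, where the corresponding segment is uniquely shortest. So it suffices to satisfy

$$a_i+b_i\le c(P_i')-c(P_i)-1,\qquad a_{i+1}+b_i\ge c(Q_i')-c(Q_i)+1\qquad(i\in[8]).$$

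Put $a_1=0$, and determine $b_1,a_2,\dots,a_8,b_8$ by making the first 15 of these constraints tight. The last constraint then reads $\mathrm{val}(W')-\mathrm{val}(W)\ge16$. Each new cost is at most $32K+16$ in absolute value. ◀

**Registers.** The *register graph* has two sources $o,o'$, a sink $\omega_0$, and a sink $\omega_X$ for each *register* $X$. There is an arc from each source to each sink. The register $X$ holds the value

$$X=c(o\omega_X)-c(o'\omega_X)+c(o'\omega_0)-c(o\omega_0).$$

This is the value of a zigzag of order 2 through $o$. Any signed sum of at most four registers, with repetitions allowed, is therefore the value of a zigzag of order 8. We can give the registers any integer values by setting $c(o\omega_X)=X$ and all other costs to 0. If $c$ is positive, then $|X|\le2\|c\|_\infty$.

### 4.3 The mesh

Fix positive integers $h$ and $r$, and let $M=2^r$.

**Cells.** A *cell* is a DAG with three layers. The middle layer is $\{v_0,v_1,v_2\}$. The bottom layer consists of

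- $a_*,a_0,\dots,a_{r-1}$, of type $(v_0,v_1)$;
- $b_*,b_0,\dots,b_{r-1}$, of type $(v_1,v_2)$;
- $d_*,d_0,\dots,d_r$, of type $(v_2,v_0)$.

A bottom node $w$ of type $(v,v')$ has incoming arcs $vw$ and $v'w$. We put $\xi(w)=c(vw)-c(v'w)$. The top layer has one node for each of the triples

$$(a_*,b_*,d_*),\qquad\text{and}\qquad(a_j,b_*,d_j),\ \ (a_*,b_j,d_j),\ \ (a_j,b_j,d_{j+1})\quad\text{for }0\le j<r.$$

Every top node has an arc to every middle node.

Let $u$ be a top node, and let $w$ be a member of its triple, of type $(v,v')$. The paths $uvw$ and $uv'w$ form a *diamond*, whose *defect* is $c(uvw)-c(uv'w)$. The three defects at $u$ add up to the sum of $\xi$ over its triple. We number the diamonds $\rho=1,\dots,9r+3$, starting with the first triple and continuing in increasing order of $j$.

Put $\Delta_j=\xi(d_j)-\xi(d_*)$. Add the sums of $\xi$ over $(a_j,b_*,d_j)$ and $(a_*,b_j,d_j)$, and subtract the sums over $(a_j,b_j,d_{j+1})$ and $(a_*,b_*,d_*)$. The result is $2\Delta_j-\Delta_{j+1}$. Hence

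$$2\Delta_j-\Delta_{j+1}\ \text{ is a signed sum of the defects of 12 diamonds numbered at most }9j+12. \tag{2}$$

In particular, if all defects vanish, then $\Delta_r=M\Delta_0$ is a multiple of $M$.

**Lines.** The mesh has a cell at each *site* $\sigma\in[h]^2$. We write $W_\sigma$ for the zigzag $v_2\to d_r\leftarrow v_0\to d_*\leftarrow v_2$ in this cell. Its value is $\Delta_r$.

For diamond $\rho$, give the arcs $uv$ and $v'w$ *slope* $2\rho$, and give $uv'$ and $vw$ slope $2\rho+1$. An arc receives a separate slope for each diamond that contains it. For each of the four arcs $e$, with slope $\theta$, add a *$\rho$-connector* from the head of $e$ at site $(i,j)$ to the tail of $e$ at site $(i+1,j+\theta)$, whenever both sites exist.

The copies of $e$ and these connectors form maximal paths, each of which begins and ends with a copy of $e$. Extend each such path by an arc from a private start node and an arc to a private end node. The resulting paths are the *$\rho$-lines*. Each copy of an arc of diamond $\rho$ lies on exactly one $\rho$-line. At most $(\theta+1)h$ lines belong to $e$, so there are at most $8(\rho+1)h$ $\rho$-lines.

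Finally, add nodes $S_\rho$ and $T_\rho$, arcs from $S_\rho$ to the start nodes of the $\rho$-lines, and arcs from their end nodes to $T_\rho$. Add the arc $S_\rho T_\rho$, and prescribe it as a path. For a $\rho$-line $R$, let $W_R$ be the zigzag that follows $S_\rho RT_\rho$ and returns along $S_\rho T_\rho$. Its nontrivial segments are $R$ and three single arcs, its order is 3, and

$$\mathrm{val}(W_R)=c(S_\rho RT_\rho)-c(S_\rho T_\rho).$$

The mesh is a DAG with $O(rh^2)$ nodes and arcs. Each line has at most $2h+1$ arcs.

▶ **Lemma 9.** *Suppose that an integral vector $c$ realizes the paths $S_\rho T_\rho$, and that $\mathrm{val}(W_R)<\Theta$ for every line $R$. Let $e_\sigma$ be the distance from $\mathrm{val}(W_\sigma)/M$ to the nearest integer. Then $\sum_\sigma e_\sigma\le2112\,h\Theta$, and only $O(r^2h\Theta)$ of the $e_\sigma$ are nonzero.*

**Proof.** Fix $\rho$, and let $\nu$ be the number of $\rho$-lines. Send one unit of flow along each path $S_\rho RT_\rho$. This flow has cost less than $\nu(c(S_\rho T_\rho)+\Theta)$, and it puts one unit on every copy of every arc of diamond $\rho$.

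At each site where this diamond has nonzero defect, move one unit from its costlier side to its cheaper side. The result is a nonnegative integral flow of value $\nu$ that avoids the arc $S_\rho T_\rho$. Since the mesh is acyclic, it decomposes into $\nu$ rivals of $S_\rho T_\rho$. Its cost therefore exceeds $\nu\,c(S_\rho T_\rho)$. Comparing the two costs gives

$$\sum_\sigma\bigl|\text{defect of diamond }\rho\text{ at }\sigma\bigr|<\nu\Theta\le8(\rho+1)h\Theta. \tag{3}$$

Defects are integers. Summing (3) over $\rho$ shows that only $O(r^2h\Theta)$ sites have a nonzero defect, and $e_\sigma=0$ at all other sites.

Since $\Delta_0$ is an integer, we also have $e_\sigma\le|\Delta_r/M-\Delta_0|\le\sum_{j<r}2^{-j-1}|\Delta_{j+1}-2\Delta_j|$. By (2) and (3),

$$\sum_\sigma e_\sigma\le\sum_{j\ge0}2^{-j-1}\cdot12\cdot8(9j+13)\,h\Theta=2112\,h\Theta.\qquad◀$$

Conversely, the cells can hold arbitrary multiples of $M$, independently of one another.

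▶ **Lemma 10.** *Let $y_\sigma\in\{0,\dots,B\}$ for each site $\sigma$, where $B\ge1$. The mesh has integral costs of absolute value $O(r^2h^2MB)$ such that $\mathrm{val}(W_\sigma)=My_\sigma$ for every site, $\mathrm{val}(W_R)=1$ for every line, and every segment of these zigzags is the unique shortest directed path between its ends.*

**Proof.** *Cells.* At site $\sigma$, let $\xi$ vanish at $a_*,b_*,d_*$, and put $\xi(d_j)=2^jy_\sigma$ and $\xi(a_j)=\xi(b_j)=-2^jy_\sigma$. Obtain these values by setting $c(vw)=\xi(w)$ and $c(v'w)=0$. Every triple sums to zero. For the top node $u$ of a triple $(a,b,d)$, put $c(uv_0)=0$, $c(uv_1)=\xi(a)$ and $c(uv_2)=-\xi(d)$. Then all defects vanish, $\mathrm{val}(W_\sigma)=My_\sigma$, and all these costs are at most $MB$ in absolute value.

*Other arcs.* For a node $p$ of a copy of diamond $\rho$, let $\pi_\rho(p)$ be the cost of a path to $p$ from the top node of that copy. This is well defined because the defect is zero. Put $\pi_\rho=0$ on all other cell nodes. Let $\Lambda=24hMB$. Give a $\rho$-connector $pq$ of slope $\theta$ the cost

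$$\Lambda\theta^2+\pi_\rho(q)-\pi_\rho(p).$$

For a node $p$ at site $(i,j)$, define

$$\Phi_\rho(p)=\Lambda\bigl((4\rho+1)j-2\rho(2\rho+1)i\bigr)+\pi_\rho(p).$$

The first and last arcs of each line get cost 0. If the first and last cell nodes of a $\rho$-line are $p$ and $q$, then its arc from $S_\rho$ costs $\Phi_\rho(p)$, and its arc to $T_\rho$ costs $-\Phi_\rho(q)$. Put $c(S_\rho T_\rho)=-1$.

*The arc $S_\rho T_\rho$.* The cost of a rival is the sum of the reduced costs $c(pq)+\Phi_\rho(p)-\Phi_\rho(q)$ over its cell arcs and connectors. There are fewer than $3h$ of these. The reduced cost is exactly 0 on $\rho$-connectors and on arcs of diamond $\rho$. On any other cell arc it is at least $-8MB$. On any other connector, of slope $\theta$, it is at least

$$\Lambda(\theta-2\rho)(\theta-2\rho-1)-8MB\ \ge\ 2\Lambda-8MB.$$

So a rival that uses such a connector has positive cost. A rival that uses only $\rho$-connectors enters and leaves each cell at nodes of diamond $\rho$. It then uses only arcs of that diamond within the cell, and has cost 0. Thus $S_\rho T_\rho$ is uniquely shortest, and $\mathrm{val}(W_R)=1$ for every $\rho$-line $R$.

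*Lines.* Let $R$ be a line with $k$ connectors of slope $\theta$. A rival also has $k$ connectors, and their slopes sum to $k\theta$. If these slopes are not all $\theta$, their squares sum to at least $k\theta^2+2$. Apart from the terms $\Lambda\cdot\text{slope}^2$, the cost of either path is at most $12hMB$ in absolute value. Such a rival is therefore more expensive than $R$.

Suppose instead that all the slopes are $\theta$, say $\theta=2\rho$; the case $2\rho+1$ is symmetric. The connectors of this slope lead from $v$ to $u$ or from $w$ to $v'$. After visiting a copy of $v'$, the path can use only the second kind, and it never reaches a copy of $v$. If $R$ belongs to $uv$, its last cell node is a copy of $v$, so the path uses only the first kind. If $R$ belongs to $v'w$, its first cell node is a copy of $v'$, so the path uses only the second kind. Within a cell, the routes from $u$ to $v$ and from $v'$ to $w$ are unique. The path is therefore $R$ itself, and is not a rival.

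Each remaining segment is the only directed path between its ends. ◀

### 4.4 From additive systems to single-path ISP

▶ **Proposition 11.** *Take an additive system of size $N$, positive integers $m,h,B$ and $r\ge7$, and an assignment of a variable $y(\sigma)$ to each site $\sigma$ of $m$ meshes with parameters $h,r$. Let $M=2^r$. In time $\mathrm{poly}(N,m,h,r,\log B)$ we can construct an instance $(G,\mathcal P)$ on a DAG and an integer $K=(mhrMB)^{O(1)}$. The graph has $O(N+mrh^2+\log K)$ nodes and arcs, prescribed paths have at most $2h+3$ arcs, and the following hold.*

**(a)** *If the system has a solution with entries in $\{0,\dots,B\}$ and $\tau=1$, then some positive integral vector of norm at most $3033K$ realizes $\mathcal P$, both in $G$ and in its underlying undirected graph.*

**(b)** *Suppose that a positive integral vector $c$ with $\|c\|_\infty\le\gamma K$ realizes $\mathcal P$ in $G$, and put $\eta=128\gamma/M$. Then the variables can be given real values such that:*

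- *each equation holds up to an error less than $\eta$, and each variable exceeds $-\eta$;*
- $1/64<\tau<2\gamma+\eta$;
- *each $y(\sigma)$ is within $\eta+e_\sigma$ of an integer. Here $e_\sigma\ge0$, and in each mesh $\sum_\sigma e_\sigma\le2^{19}\gamma h$ and only $O(r^2\gamma h)$ of the $e_\sigma$ are nonzero.*

**Proof.** *Construction.* Let $n_1$ be the total number of mesh nodes, and let $\Gamma\ge MB$ be an integer bound on the costs from Lemma 10. Let $K=2^s$ be the least power of two that is at least $2n_1^2\Gamma$. Note that $s>r$.

Take the $m$ meshes and a register graph. There is a register $X_i$ for each variable $x_i$, a *tolerance* register $\Theta$, and registers $Z_7,\dots,Z_s$. We identify $Z_r$ with the register $X_\tau$ of $\tau$. Add a comparator for each of the following inequalities:

$$\begin{aligned}
&0<\Theta\pm(X_i+X_j-X_k)&&\text{for each equation }x_i+x_j=x_k,&&\text{(C1)}\\
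&0<\Theta+X_i&&\text{for each variable }x_i,&&\text{(C2)}\\
&0<Z_7-3\Theta,\quad 0<Z_{j+1}-2Z_j+\Theta&&\text{for }7\le j<s,&&\text{(C3)}\\
&\mathrm{val}(W_R)<\Theta&&\text{for each line }R,&&\text{(C4)}\\
&\pm\mathrm{val}(W_\sigma)<\Theta\pm X_{y(\sigma)}&&\text{for each site }\sigma.&&\text{(C5)}
\end{aligned}$$

Each left side is the value of a zigzag in a mesh, where a single node represents 0. Each right side is a signed sum of at most four registers. The family $\mathcal P$ consists of the comparator paths and the arcs $S_\rho T_\rho$. The size bounds are immediate.

*Proof of (b).* By Lemma 8(1), all of (C1)–(C5) hold. Adding the two inequalities in (C5) gives $\Theta>0$, so $\Theta\ge1$. By (C3), we have $Z_7-\Theta>2\Theta$ and $Z_{j+1}-\Theta>2(Z_j-\Theta)$. Therefore

$$Z_j>2^{j-6}\Theta\quad(7\le j\le s),\qquad Z_s>2^{s-r}(Z_r-\Theta).$$

The bound on $\|c\|_\infty$ is used only through $Z_s\le2\gamma K$. This gives $\Theta<128\gamma$ and $1/64<Z_r/M<2\gamma+\eta$. Put $x_i=X_i/M$. The first two assertions now follow, using (C1) and (C2). The third follows from (C4), (C5) and Lemma 9, since $2112\cdot128<2^{19}$.

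*Proof of (a).* Given the solution $x$, put $X_i=Mx_i$, $\Theta=32$ and $Z_j=2^j$. This is consistent because $\tau=1$. Apply Lemma 10 to each mesh, with $y_\sigma$ equal to the value of $y(\sigma)$. Every inequality (C1)–(C5) holds with margin at least 31, and every segment has cost at most $K$ in absolute value. By Lemma 8(2), we obtain an integral $c$ that realizes $\mathcal P$ in $G$. Call the arcs outside the meshes *outer*. They have $|c_e|\le33K$.

We now add a potential to make the costs positive. Give *level* 0 to the sources of comparators, level 1 to $o,o'$ and all mesh nodes, level 2 to the sinks of the register graph, and level 3 to the sinks of comparators. Let $H(v)$ be $1000K$ times the level of $v$. For the $i$-th mesh node in a topological order, add $2n_1\Gamma i\le K$ to this. Put

$$\tilde c(uv)=c(uv)+H(v)-H(u).$$

The potential rises by at least $2n_1\Gamma$ along a mesh arc, and by at least $1000K$ along an outer arc. So $1\le\tilde c\le3033K$. Potentials do not affect comparisons between directed paths with the same ends, so $\tilde c$ realizes $\mathcal P$ in $G$.

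It remains to consider an undirected rival $Q$ of $P\in\mathcal P$ that traverses some arc backwards. Summing $c$ over edges regardless of direction, we have

$$\tilde c(Q)-\tilde c(P)=c(Q)-c(P)+2\sum_{uv\text{ backward in }Q}\bigl(H(v)-H(u)\bigr). \tag{4}$$

Suppose that $Q$ has $b\ge1$ backward outer arcs. An outer arc changes the level by 1 or 2, so $Q$ has at most $2b+3$ forward outer arcs, and at most $6b$ outer arcs in all. Thus $c(Q)\ge-198bK-K$, while $c(P)\le67K$. The last term of (4) is at least $2000bK$, so (4) is positive.

Otherwise, all backward arcs of $Q$ are mesh arcs. Then $Q$ is a path $Q_0$ inside one mesh, with a comparator arc at each end if $P$ is a comparator path. The ends of $Q_0$ are the ends of a segment $P_0$. Applying (4) to these two paths gives $\tilde c(Q_0)-\tilde c(P_0)\ge-2n_1\Gamma+4n_1\Gamma>0$. Replacing $Q_0$ by $P_0$ therefore yields a strictly cheaper directed path, and that path costs at least $\tilde c(P)$. ◀

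Positive costs that realize $\mathcal P$ in the undirected graph also realize it in $G$. So Proposition 11 serves for both classes of graphs.

### 4.5 Proofs of Theorems 5 and 6

Both proofs end with the same rounding step.

▶ **Claim 12.** *Suppose that real values for the system of Lemma 7 satisfy the first two assertions of Proposition 11(b), with $\eta<1/64$ and $2\gamma+1\le g$. If every variable is at distance less than $1/64$ from an integer, then there is an exact cover.*

**Proof.** Round each variable to the nearest integer. The error in each equation is now an integer of absolute value less than $4/64$, so it is zero. The rounded values are nonnegative, and the rounded $\tau$ lies in $[1,g]$. Apply Lemma 7(2). ◀

**Proof of Theorem 6.** Put $h=\lfloor(L-3)/2\rfloor$ and $\gamma=h/2^{27}$. By choosing $a$ small, we may assume that $\gamma\ge1$. Take the system of Lemma 7 with $g=\lceil2\gamma\rceil+1$. Apply Proposition 11 with $B=N$, and with the least $r$ such that $M\ge2^{15}\gamma$. Use one mesh for each variable, and assign that variable to all sites of the mesh. Prescribed paths have at most $L$ edges.

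If there is an exact cover, then $O^*\le3033K$. Conversely, suppose that $O^*\le\gamma K$. Then $\eta\le2^{-8}$, and each mesh has a site with $e_\sigma\le2^{19}\gamma/h=2^{-8}$. Every variable is thus within $2^{-7}$ of an integer, and Claim 12 gives an exact cover. The gap is $\gamma/3033=\Omega(L)$. ◀

For Theorem 5, all variables must share one mesh. Since some sites may fail, we first encode the variables with a code that protects integrality.

▶ **Lemma 13.** *For every integer $D\ge2$, there are a $10D\times D$ matrix $A$ of positive integers and a constant $C$ with the following property. Let $k\ge0$, $\eta\ge0$ and $x\in\mathbb R^{D^k}$. If fewer than $D^k$ entries of $A^{\otimes k}x$ are at distance more than $\eta$ from $\mathbb Z$, then every entry of $x$ is within $C^k\eta$ of $\mathbb Z$.*

**Proof.** We first construct $A$ so that any $9D$ of its rows generate $\mathbb Z^D$. It suffices that they have rank $D$ modulo every prime $p$.

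The first $2D$ rows are $(1,j,\dots,j^{D-1})$ for $j\in[2D]$. Any $D$ of these are independent modulo any prime $p\ge2D$.

For a prime $p<2D$, consider a random $8D\times D$ matrix over $\mathbb F_p$. The probability that some $7D$ of its rows annihilate a nonzero vector is at most

$$p^D\binom{8D}{D}p^{-7D}\le(8e/64)^D<1.$$

So there is a matrix in which any $7D$ rows have rank $D$. Combine these matrices for all $p<2D$ by the Chinese remainder theorem, using positive representatives, to obtain the other $8D$ rows.

Choose $C$ such that, from any $9D$ rows, each unit vector is an integer combination whose coefficients have $\ell_1$ norm at most $C$. We use induction on $k$; the case $k=0$ is trivial. Split $x$ into blocks $x^1,\dots,x^D$. The $i$-th block of $A^{\otimes k}x$ is $A^{\otimes(k-1)}\sum_jA_{ij}x^j$. Fewer than $D$ of these blocks have $D^{k-1}$ or more entries at distance more than $\eta$ from $\mathbb Z$. For every other $i$, induction shows that all entries of $\sum_jA_{ij}x^j$ are within $C^{k-1}\eta$ of $\mathbb Z$. Each $x^j$ is an integer combination of these vectors with coefficients of $\ell_1$ norm at most $C$. ◀

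**Proof of Theorem 5.** Fix $\delta\in(0,1/4)$ with $1/\delta$ integral and $(1-3\delta)/(2+9\delta)>1/2-\epsilon$. Put $D=10^{1/\delta}$. The matrix $A$ of Lemma 13 has constant size. Hidden constants below may depend on $\delta$, and we assume that $\ell$ is sufficiently large.

Take the system of Lemma 7 with $g=\ell^{1/\delta}$. Pad it with unused variables so that it has exactly $N=D^k$ variables and size $N$, where $g^2\le N\le g^{2+5\delta}$. Call these variables $x$.

Extend the system by variables and equations that compute the $(10D)^k=N^{1+\delta}$ *outputs* $A^{\otimes k}x$. Applying $A$ along one tensor coordinate at a time takes $O(N^{1+\delta})$ additions, in depth $O(k)$. A solution with entries in $\{0,\dots,N\}$ extends to one with entries in $\{0,\dots,B\}$, where $B=N^{O(1)}$. If all equations hold up to an error $\eta$, then the outputs differ from $A^{\otimes k}x$ by at most $2^{O(k)}\eta=N^{O(1)}\eta$.

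Apply Proposition 11 to the extended system, with one mesh and $h=\lceil N^{(1+\delta)/2}\rceil$. Assign the outputs to distinct sites, and assign any output to the sites left over. Put

$$\gamma=g^{1-2\delta}\le N^{1/2-\delta}.$$

We take $r=O(\log N)$, with a sufficiently large constant as specified below.

If there is an exact cover, then $O^*\le3033K$. Conversely, suppose that $O^*\le\gamma K$. By Proposition 11(b), the number of outputs at distance more than $\eta$ from $\mathbb Z$ is

$$O(r^2\gamma h)=O\bigl(N^{1-\delta/2}\log^2N\bigr)<N.$$

So fewer than $D^k$ entries of $A^{\otimes k}x$ are at distance more than $N^{O(1)}\eta$ from $\mathbb Z$. By Lemma 13, every entry of $x$ is within $N^{C'}\eta$ of $\mathbb Z$, for a constant $C'\ge0$ that is independent of $r$. We choose $r$ so that $N^{C'}\eta=128\gamma N^{C'}/2^r<1/64$. Since $2\gamma+1\le g$, Claim 12 gives an exact cover.

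The graph has $n=O(N^{1+\delta}\log N)\le g^{2+9\delta}$ nodes, and it is built in polynomial time. The gap is $\gamma/3033\ge g^{1-3\delta}>n^{1/2-\epsilon}$. ◀

## 5 Extensions and variants

**Several paths per commodity.** Single-path ISP is a special case of the multicommodity ISP of [1]. Theorems 5 and 6 therefore apply to that problem as well, in both its explicit and implicit models. In the proof of Theorem 5 we have $K=n^{O(1)}$, so the hardness does not depend on exponentially large costs.

**Other objectives.** The same thresholds hold for two other objectives considered in [1, 5].

▶ **Theorem 14.** *Let the objective be $\|c\|_p$ for a fixed rational $p\ge1$, or $\max_{P\in\mathcal P}c(P)$. Then single-path ISP has an $O(\sqrt n)$-approximation on undirected graphs and DAGs, and Theorems 5 and 6 continue to hold.*

**Proof.** Both objectives are convex, monotone and homogeneous. We can minimize either one over the constraints of (ISP-P), within a factor of 2, by the ellipsoid method. The rounding in Theorem 3 returns $z\le(18\sqrt n+5)c^*$ coordinatewise, which gives the upper bound.

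For hardness, recall that Proposition 11(b) uses only $Z_s\le2\gamma K$. When there is no exact cover, every feasible cost vector therefore has $Z_s>2\gamma K$.

For the longest-path objective, also prescribe every arc of the register graph as a path. The proof of Proposition 11(a) covers these paths: an undirected rival must traverse an outer arc backwards. Every prescribed path then costs $O(K)$ when there is an exact cover. When there is none, some register arc costs more than $\gamma K$.

For $\|c\|_p$, let $m_0$ be the number of arcs of $G$. Add $m_0$ pairs of registers $Y_i,Y_i'$, with comparators for $0<Y_i-Y_i'-Z_s+\Theta$. The graph grows by a constant factor. When there is an exact cover, take $Y_i=K$ and $Y_i'=0$, which gives $\|\tilde c\|_p=O(m_0^{1/p}K)$. When there is none, $Y_i-Y_i'>Z_s-\Theta>Z_s/2>\gamma K$ for every $i$. This difference involves only the four arcs that enter the two new sinks, so one of them costs more than $\gamma K/2$. Hence $\|c\|_p>m_0^{1/p}\gamma K/2$. In both cases the gap remains $\Omega(\gamma)$. ◀

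**Digraphs with cycles.** Claim 1 fails in general digraphs, since two prescribed paths may meet many times in opposite orders. Theorem 6 settles the dependence on $L$ for these graphs. Whether they admit an $n^{1/2+o(1)}$-approximation is left open here.
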